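# Back to a Single Set of Models: The Number of Truth Values Needed for SMR- and SR-Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of logic programs is equivalence in a three-valued logic. Slota and Leite introduced two stronger notions, SMR- and SR-equivalence, by viewing a program as the set of sets of SE-models of its rules. We ask how many truth values are needed to describe these notions by a single set of models again.

For SMR-equivalence over at least two atoms, the answer is exactly six. We give a six-valued truth-functional semantics and prove that five values never suffice. Over at least three atoms, every six-valued solution that is *local*, meaning that the truth of a rule depends only on the values of its own atoms, agrees with ours up to renaming on all rules that omit some atom. For SR-equivalence no fixed number of values gives a local semantics, even if the empty rule is excluded. With that exclusion and $n$ atoms, the optimal number is $4^{n+O(\log n)}$ for truth-functional semantics. For local semantics it is, up to an additive constant, the inverse of a length function of Higman's lemma.

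## 1 Motivation

This paper determines how far the rule-by-rule view of logic programs proposed by Slota and Leite [1] can be simplified. We show that one of their two notions of equivalence is ordinary logical equivalence in a six-valued logic, and that six is optimal. For the other, the number of truth values must grow with the alphabet whenever rules are evaluated on their own atoms, and we find the rate of growth.

Two programs are strongly equivalent exactly when they have the same SE-models, and these are three-valued interpretations [2,3]. For some purposes three values are too few. The programs $\{p.,\ q.\}$ and $\{p.,\ q\leftarrow p.\}$ have the same SE-models, although $q$ depends on $p$ only in the second. For this reason, no update operator that looks only at SE-models can respect both support and fact update [4]. The remedy proposed in [1] is to keep a separate set of SE-models for each rule. Comparing all these sets gives *SR-equivalence*, and comparing the minimal ones gives *SMR-equivalence*. Both lie strictly between strong equivalence and the *strong update equivalence* (SU-equivalence) of [5]. The same view underlies the later framework of exception-based updates [6].

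This remedy gives up the picture of a program as a set of truth assignments. The results of [1,4,6] show that the SE-models of a program carry too little information, but they do not tell us whether a few more truth values would be enough. General constructions of characterising logics [7] do not answer this either, because their interpretations are abstract objects rather than assignments to atoms. The closest concrete results we know are the syntactic tests for entailment between two rules [8,9], and the description of definite programs up to subsumption by their immediate consequence operator [10].

We work with the rules of [1], which allow disjunction and default negation in heads, over $n$ atoms. In this setting we:

- construct a six-valued truth-functional semantics that captures SMR-equivalence;
- prove that five values do not suffice when $n\ge2$, however rules are evaluated;
- prove that for $n\ge3$ our semantics is the only local one with six values, up to renaming the values of each atom and apart from rules that contain all atoms;
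- show that the optimal truth-functional semantics for SR-equivalence of programs without the empty rule has between $4^n$ and $2(n+1)^5\,4^n+3$ values;
- determine, up to an additive constant, the optimal number of values of a local semantics for SR- and SU-equivalence of such programs. It is unbounded but grows extremely slowly.

Sect. 2 fixes the notation and defines many-valued semantics. Sect. 3 treats SMR-equivalence and Sect. 4 the stronger notions. Sect. 5 discusses the results. The longer proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal L$ be a set of $n\ge1$ atoms, listed in a fixed order. A *literal* is an atom $p$ or its default negation ${\sim}p$. These two literals are *complementary*, and $\overline X$ is the set of complements of the literals in $X$. We write $X^+$ and $X^-$ for the sets of atoms that occur in $X$ without and with negation.

A *rule* $r$ is a pair of sets of literals, written $H(r)\leftarrow B(r)$, and $\mathsf{at}(r)$ is its set of atoms. A *program* is a set of rules. A rule is *proper* unless it is the empty rule, whose head and body are both empty. A program is proper if all its rules are.

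**SE-Models.** We identify an SE-interpretation $\langle I,J\rangle$, where $I\subseteq J\subseteq\mathcal L$, with the map $x:\mathcal L\to\{0,1,2\}$ that is $2$ on $I$, $1$ on $J\setminus I$ and $0$ elsewhere. Put $\neg0=2$, $\neg1=\neg2=0$ and $x({\sim}p)=\neg x(p)$. The value of a head is the maximum of the values of its literals, or $0$ if it is empty. The value of a body is the minimum, or $2$ if it is empty. An SE-interpretation that is not an SE-model of $r$ is a *countermodel* of $r$. The following can serve as the definition.

**Lemma 1 (Restatement of Lemma 8 in [1]).** *An SE-interpretation $x$ is a countermodel of $r$ if and only if $x(B(r))>x(H(r))$.*

If $\langle J,J\rangle$ is a countermodel of a rule, then so is every $\langle I,J\rangle$. We write $\mathsf{mod}(r)$ for the set of SE-models of $r$. A rule $s$ *entails* $r$ if $\mathsf{mod}(s)\subseteq\mathsf{mod}(r)$. Rules that entail each other are *SE-equivalent*, and a rule without countermodels is *tautological*.

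Fix a tautological rule $\varepsilon$. Any other rule $r$ is *canonical* if

1. the sets $H(r)^+\cup H(r)^-$, $B(r)^+$ and $B(r)^-$ are pairwise disjoint, and
2. $H(r)^+=\emptyset$ implies $H(r)^-=\emptyset$.

Unlike [1], we do not count $\varepsilon$ as canonical. There are $6^n-4^n$ canonical rules with a nonempty positive head and $3^n$ others.

**Program Equivalence.** Programs are *SR-equivalent* if they have the same family $\{\mathsf{mod}(r)\mid r\in\mathcal P\cup\{\varepsilon\}\}$. They are *SMR-equivalent* if their families have the same subset-minimal members. They are *SU-equivalent* if they contain the same non-tautological rules; this is the characterisation given in [5].

Let $\mathcal P^\uparrow$ be the set of non-tautological rules entailed by some single rule of $\mathcal P$. In a finite poset, an upward closed set and its minimal elements determine each other. Hence

$$\mathcal P\text{ and }\mathcal Q\text{ are SMR-equivalent}\iff\mathcal P^\uparrow=\mathcal Q^\uparrow.\tag{1}$$

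**Proposition 2 (Consequence of Definition 6, Theorems 7 and 22, and Corollary 15 in [1]).**

1. *A rule $r$ is tautological if and only if one of $H(r)^+\cap B(r)^+$, $H(r)^-\cap B(r)^-$ and $B(r)^+\cap B(r)^-$ is nonempty.*
2. *Every other rule $r$ is SE-equivalent to exactly one canonical rule $\mathsf{can}(r)$. This rule has the same atoms as $r$, and its head is a subset of $H(r)$.*
3. *SU-equivalence implies SR-equivalence, which implies SMR-equivalence.*

**Many-Valued Semantics.** Since we want lower bounds, we use a permissive definition.

**Definition 3 (Semantics).** A *semantics* consists of a finite set $V$ of *values* and an arbitrary relation "$v$ *violates* $r$" between *valuations* $v:\mathcal L\to V$ and rules. A *model* of a program is a valuation that violates none of its rules.

A semantics *refines* an equivalence relation if programs with the same models are equivalent. It *captures* the relation if the converse also holds. Both notions may be restricted to a class of programs.

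A semantics is *local* if, for every rule $r$, two valuations that agree on $\mathsf{at}(r)$ either both violate $r$ or both do not.

It is *truth-functional* if there are

- associative, commutative and idempotent operations $\vee,\wedge$ on $V$, with respective identity elements $\bot,\top$,
- a map $\neg:V\to V$, and
- a set $D\subseteq V\times V$

such that, putting $v({\sim}p)=\neg v(p)$, a valuation $v$ violates $r$ exactly when

$$\Big(\bigvee_{L\in H(r)}v(L),\ \bigwedge_{L\in B(r)}v(L)\Big)\in D.$$

We denote these two components by $v(H(r))$ and $v(B(r))$.

The laws for $\vee$ and $\wedge$ reflect the fact that heads and bodies are sets. Every truth-functional semantics is local. A local semantics may treat each rule in an unrelated way, and it need not be invariant under renaming atoms.

## 3 SMR-Equivalence and Its Six Truth Values

We first construct a semantics that captures SMR-equivalence. We then show that it has the fewest possible values, and finally that it is essentially the only local semantics of its size.

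### 3.1 Interval Models

The truth values are the nonempty intervals of the chain $0<1<2$, with the usual interval extensions of the three-valued operations. We write $lu$ for the interval with lower end $l$ and upper end $u$, and $\mathsf{lo}$ and $\mathsf{hi}$ for the maps that return these ends. The idea is borrowed from Kleene's three-valued logic, whose values are the intervals of the chain $0<1$.

**Definition 4 (Interval Semantics).** The values are $W=\{00,01,02,11,12,22\}$. The operations $\vee$ and $\wedge$ take the maximum and the minimum at each end, so $\bot=00$ and $\top=22$. Negation is given by

$$\neg00=22,\qquad\neg01=\neg02=02,\qquad\neg11=\neg12=\neg22=00.$$

A valuation $w:\mathcal L\to W$ violates $r$ if $\mathsf{lo}\,w(B(r))>\mathsf{hi}\,w(H(r))$.

The interval models that use only $00$, $11$ and $22$ are the SE-models, so the answer sets of a program can be read from its interval models. In general, let $\mathsf{box}(w)$ be the set of SE-interpretations $x$ such that $x(p)$ lies in $w(p)$ for all $p$.

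**Lemma 5.** *An interval valuation $w$ violates a rule $s$ if and only if every member of $\mathsf{box}(w)$ is a countermodel of $s$.*

*Proof.* See Appendix A. ∎

So $w$ fails to be a model of a program only if one rule excludes its entire box. Several rules cannot combine to do this, which keeps the individual rules visible. For example, let $w(p)=02$ and $w(q)=01$. Then $w$ is a model of $\{p.,\ q\leftarrow p.\}$ but not of $\{p.,\ q.\}$.

Next we assign a valuation to each canonical rule. A similar description of rules by the admissible values of their atoms is used for program minimisation in [8].

**Definition 6 (Characteristic Valuation).** For a canonical rule $r$, the valuation $w_r$ is given by the following table.

| $p$ occurs in | $B(r)^-$ | $B(r)^+$ | $H(r)^+$ only | $H(r)^-$ only | $H(r)^+$ and $H(r)^-$ | no part of $r$ |
|---|---|---|---|---|---|---|
| $w_r(p)$ | $00$ | $22$ | $01$ | $12$ | $11$ | $02$ |

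The box of $w_r$ need not contain all countermodels of $r$, but it contains enough of them to test entailment.

**Lemma 7 (Related to the entailment tests in [8,9]).** *Let $r$ be a canonical rule. Then $w_r$ violates a rule $s$ if and only if $s$ entails $r$.*

*Proof.* See Appendix A. ∎

**Theorem 8.** *The interval semantics captures SMR-equivalence.*

*Proof.* By Lemma 5, $w$ is a model of $\mathcal P$ exactly when it violates no rule of $\mathcal P^\uparrow$. By Lemma 7, a non-tautological rule $r$ belongs to $\mathcal P^\uparrow$ exactly when $w_{\mathsf{can}(r)}$ is not a model of $\mathcal P$. So $\mathcal P^\uparrow$ and the interval models of $\mathcal P$ determine each other, and (1) applies. ∎

### 3.2 Optimality

In any semantics for SMR-equivalence, each canonical rule needs a valuation of its own. This gives a lower bound that assumes neither locality nor truth-functionality.

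**Theorem 9.** *A semantics that refines SMR-equivalence has at least $6^n-4^n+3^n$ valuations. If $n\ge2$, it therefore has at least six values. Moreover, for all sufficiently large $n$ there are more SMR-equivalence classes than sets of five-valued valuations.*

*Proof.* See Appendix A. ∎

By the last statement, five values fail on large alphabets even if the models of a program need not be the common models of its rules. Two of the six values are due to default negation in heads.

**Corollary 10.** *On programs without default negation in heads, the least number of values of a semantics that captures SMR-equivalence is four. The same holds if, in addition, every head contains at most one atom.*

*Proof.* See Appendix A. ∎

### 3.3 Uniqueness

The bound in Theorem 9 is close to $6^n$, so a six-valued semantics has few spare valuations. Together with locality, having only six values forces the interval structure.

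**Theorem 11.** *Let $n\ge3$, and suppose that a local semantics with a set $V$ of six values captures SMR-equivalence. Then there are bijections $\lambda_p:V\to W$, for $p\in\mathcal L$, with the following property. For every rule $s$ with $\mathsf{at}(s)\ne\mathcal L$, a valuation $v$ violates $s$ if and only if the interval valuation $p\mapsto\lambda_p(v(p))$ does.*

*Proof.* See Appendix A. ∎

The restriction on $s$ is necessary. The constant valuation $12$ is not of the form $w_r$, and it violates exactly the rules that entail $\leftarrow\mathcal L$. Change the semantics so that this valuation violates only the rules that strictly entail $\leftarrow\mathcal L$. The result still captures SMR-equivalence. It is local, because every affected rule contains all atoms. But one valuation fewer violates $\leftarrow\mathcal L$, so it is not a renaming of the interval semantics.

## 4 Truth Values for SR- and SU-Equivalence

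We now turn to the stronger notions. A semantics *admits weakening* if a valuation that violates a rule also violates every rule obtained from it by deleting literals. For semantics of this kind, more values do not bring us any closer to SR-equivalence.

**Proposition 12.** *If a semantics admits weakening and gives the same models to SR-equivalent programs, then it gives the same models to SMR-equivalent programs.*

*Proof.* See Appendix A. ∎

We do not assume weakening below. We do need to remove one trivial obstacle. In a local semantics, the empty rule is violated either by no valuation or by all of them. So $\{\leftarrow.\}$ has the same models as $\emptyset$ or as $\{\leftarrow.,\ p.\}$, and it is SR-equivalent to neither. We therefore consider proper programs only.

### 4.1 Truth-Functional Semantics

SR-equivalence requires a valuation that violates a long rule but none of its shorter versions. A pigeonhole argument, in the spirit of Gödel's proof that intuitionistic logic is not finitely valued [11], then shows that all $4^n$ heads must receive different values. This bound is tight up to a polynomial factor.

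**Theorem 13.** *Every truth-functional semantics that refines SR-equivalence on proper programs has at least $4^n$ values. Some truth-functional semantics with at most $2(n+1)^5\,4^n+3$ values captures SR-equivalence on proper programs.*

*Proof.* See Appendix A. ∎

### 4.2 Local Semantics

A local semantics can be far smaller, because it can write a code for a rule on that rule's own atoms. The difficulty is to ensure that no code contains another.

A word $u$ is a *subword* of $u'$, written $u\sqsubseteq u'$, if it is obtained from $u'$ by deleting zero or more letters. A sequence of words is *bad* if no member is a subword of a later one. Higman's lemma [12] states that every bad sequence over a finite alphabet is finite.

**Definition 14 (Length Function).** Let $h(k)$ be the largest $N$ for which there is a bad sequence $u_1,\dots,u_N$ over $k$ letters with $|u_i|=i$ for all $i$. Let $\kappa(n)$ be the least $k\ge1$ with $h(k)\ge n$.

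By Higman's lemma and König's lemma, $h(k)$ is finite. Also, $h$ is nondecreasing, and using a different letter in each word shows that $h(k)\ge k$. So $\kappa$ is well defined and tends to infinity.

The next two lemmas pass from local semantics to bad sequences and back. For the first, let $R(N)$ be the least number with the following property. Suppose that the subsets of size at most $N$ of a set with at least $R(N)$ elements are coloured, using at most $N^N$ colours for each size. Then there is an $N$-element subset within which the colour of a set depends only on its size. The finite Ramsey theorem with its standard bounds [13], applied $N$ times, shows that $R$ exists and has a primitive recursive upper bound.

**Lemma 15.** *Suppose that a local semantics with at most $k$ values refines SR-equivalence on programs made of constraints $\leftarrow X$ with $\emptyset\ne X\subseteq\mathcal L$. Then $n<R(h(k)+1)$.*

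*Proof.* See Appendix A. ∎

**Lemma 16.** *Let $h(k)\ge n$. On proper programs, SR-equivalence is captured by a local semantics with at most $\min(5k+1,\,k+56)$ values, and SU-equivalence by one with at most $\min(7k+1,\,k+106)$ values.*

*Proof.* See Appendix A. ∎

The gap left by Ramsey's theorem costs only a constant number of letters. To see this, define

$$A_0(t)=t+2,\qquad A_{d+1}(t)=A_d^{\,t}(1),$$

where the exponent denotes iteration. This is a version of the Ackermann hierarchy, and every unary primitive recursive function is eventually dominated by some $A_d$ [14]. A standard counter construction gives the following.

**Lemma 17.** *For all $k\ge1$ and $d\ge0$, $\ h(k+d+1)\ge A_d(h(k)+1)-2$.*

*Proof.* See Appendix A. ∎

**Theorem 18.** *There is a constant $c$ such that, for every $n$, the least number of values of a local semantics that captures SR-equivalence on proper programs lies between $\kappa(n)-c$ and $\kappa(n)+56$. For SU-equivalence it lies between $\kappa(n)-c$ and $\kappa(n)+106$. The lower bound holds for every local semantics that refines SR-equivalence on the programs of Lemma 15.*

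*Proof.* The upper bounds follow from Lemma 16. Choose $d$ and $N_0$ such that $R(N)\le A_d(N)-2$ for all $N\ge N_0$. Take a semantics as in the last statement, with $k$ values, and put $k'=k+N_0$. Lemmas 15 and 17 give

$$n<R(h(k')+1)\le A_d(h(k')+1)-2\le h(k'+d+1).$$

Hence $\kappa(n)\le k+N_0+d+1$. This covers SU-equivalence too, since a semantics that captures it refines SR-equivalence. ∎

**Corollary 19.** *For every $k$, once $n$ is large enough, no local semantics with $k$ values captures SR- or SU-equivalence on proper programs.*

*Proof.* Follows from Theorem 18, since $\kappa$ tends to infinity. ∎

## 5 Discussion

The table gives the optimal number of truth values over $n\ge2$ atoms. The rows for SR- and SU-equivalence refer to proper programs.

| Equivalence | Local semantics | Truth-functional semantics |
|---|---|---|
| SMR | $6$ | $6$ |
| SR | $\kappa(n)\pm O(1)$ | $4^{n+O(\log n)}$ |
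| SU | $\kappa(n)\pm O(1)$ | at least $4^n$ |

The two notions of [1] have almost the same definition, but they behave very differently. For SMR-equivalence, sets of sets of models can be replaced by single sets of interval models, with union of programs corresponding to intersection. Any operation on programs that respects SMR-equivalence is thus an operation on sets of truth assignments. For SR-equivalence, the rule-by-rule view cannot be replaced by any fixed finitely valued local semantics. Our lower bounds are stated for refinement, so they also apply to all stronger equivalences, including the counterparts based on RE-models in [6].

Corollary 19 takes effect only on very large alphabets, and necessarily so. Lemma 17 gives $h(2k+1)\ge A_k(k+1)-2$, so $\kappa$ grows no faster than a constant multiple of the inverse Ackermann function.

More concretely, Friedman [15] constructs a word $x_1\dots x_m$ over three letters, with $m$ larger than an exponential tower of 184 twos, whose blocks $x_i\dots x_{2i}$ for $i\le m/2$ form a bad sequence. Preceding these blocks by a word consisting of one new letter shows that $h(4)>m/2$. By Lemma 16, 21 values then suffice for a local semantics for SR-equivalence of proper programs over up to $m/2$ atoms. For alphabets of realistic size, the relevant obstacle is Theorem 13.

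We have not determined the additive constant in Theorem 18 or the polynomial factor in Theorem 13.

## A Proofs

**Proof of Lemma 5.** For each literal $L$, the least and greatest values of $x(L)$ over $x\in\mathsf{box}(w)$ are $\mathsf{lo}\,w(L)$ and $\mathsf{hi}\,w(L)$. So if $w$ violates $s$, every $x$ in the box satisfies

$$x(B(s))\ge\mathsf{lo}\,w(B(s))>\mathsf{hi}\,w(H(s))\ge x(H(s)),$$

and is a countermodel of $s$.

Now suppose that $w$ does not violate $s$. Choose a body literal $L$ with the least lower end and a head literal $L'$ with the greatest upper end. For an empty body or head, use the constant $2$ or $0$, respectively. Then $\mathsf{lo}\,w(L)\le\mathsf{hi}\,w(L')$, and it suffices to find $x$ in the box with $x(L)\le x(L')$.

If $L=L'$, any $x$ will do. Otherwise, some $x$ minimises the value of $L$ and maximises that of $L'$ at the same time. This is clear if they share no atom. If they are complementary, it holds because $\neg$ reverses the order. ∎

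**Proof of Lemma 7.** By Definition 6,

$$x\in\mathsf{box}(w_r)\iff x(B(r))=2\ \text{ and }\ x(H(r))\le1.\tag{2}$$

So the box consists of countermodels of $r$. If $s$ entails $r$, these are countermodels of $s$, and $w_r$ violates $s$ by Lemma 5.

Conversely, suppose that $w_r$ violates $s$, and let $x=\langle I,J\rangle$ be a countermodel of $r$. If $x$ is in the box, it is a countermodel of $s$ by Lemma 5. Otherwise $x(B(r))=1$ and $x(H(r))=0$. Then $\langle J,J\rangle$ gives the body of $r$ the value $2$ and its head the value $0$, so it is in the box. It is therefore a countermodel of $s$, and so is $x$. ∎

**Proof of Theorem 9.** For a canonical rule $r$, let $\mathcal P_r$ consist of all rules that do not entail $r$. By (1), $\mathcal P_r$ and $\mathcal P_r\cup\{r\}$ are not SMR-equivalent, so they have different models. Hence there is a valuation $v_r$ such that

$$v_r\text{ violates }r,\text{ and every rule violated by }v_r\text{ entails }r.\tag{3}$$

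If $v_r=v_{r'}$, then $r$ and $r'$ entail each other, so $r=r'$. Thus there are at least $6^n-4^n+3^n$ valuations. For $n\ge2$, strict convexity of $t\mapsto t^n$ gives $6^n-5^n>4^n-3^n$, so this number exceeds $5^n$.

For the last statement, let the permutations of $\mathcal L$ act on canonical rules. The orbit of $r$ is determined by how often $w_r$ takes each of the six values, so there are at most $(n+1)^5$ orbits. Some orbit therefore has size

$$M\ge(6^n-4^n+3^n)/(n+1)^5.$$

Its rules have distinct sets of SE-models, all of the same size, so none of them entails another. Hence its $2^M$ subsets are pairwise not SMR-equivalent. Finally, $M>5^n$ for large $n$. ∎

**Proof of Corollary 10.** Restrict the interval semantics to $\{00,01,02,22\}$, which is closed under all its operations. SMR-equivalent programs still have the same models.

If $r$ is non-tautological and has no negation in its head, then $w_{\mathsf{can}(r)}$ uses only these four values. Suppose that programs $\mathcal P,\mathcal Q$ without negation in heads have the same four-valued models. By Lemma 7, each non-tautological rule of one is entailed by a rule of the other. Hence $\mathcal P^\uparrow=\mathcal Q^\uparrow$.

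For the lower bound, repeat the first paragraph of the proof of Theorem 9 using only rules whose head is empty or a single atom. There are $3^n+n3^{n-1}>3^n$ canonical rules of this kind. ∎

**Proof of Theorem 11.** Choose valuations $v_r$ as in (3). If $s$ entails $r$, then $\{s\}$ and $\{s,r\}$ are SMR-equivalent and so have the same models. It follows that $v_r$ violates $s$. With (3) and Lemma 7, we obtain

$$v_r\text{ and }w_r\text{ violate the same rules.}\tag{4}$$

We will also use the fact that every interval valuation that takes the value $01$ or $11$ somewhere is $w_r$ for a canonical rule $r$ with a nonempty positive head.

*Step 1: profiles.* The *profile* of a value at an atom $p$ is the set of those rules among $(\leftarrow{\sim}p)$, $(p\leftarrow)$ and $(\leftarrow p)$ that are violated when $p$ has this value. It is well defined by locality. The profiles of the intervals are as follows.

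| Interval | $00$ | $01$ | $11$ | $02$ | $12$ or $22$ |
|---|---|---|---|---|---|
| Profile | $(\leftarrow{\sim}p),\ (p\leftarrow)$ | $(p\leftarrow)$ | $(p\leftarrow),\ (\leftarrow p)$ | empty | $(\leftarrow p)$ |

By (4), $v_r(p)$ and $w_r(p)$ have the same profile at $p$. So at every atom, all five profiles occur among the six values in $V$. Call a value *positive at $p$* if its profile is the one in the last column.

*Step 2: there are exactly two positive values at each atom.* Let $q\ne p$ and $c\in\{01,11\}$. Let $r$ and $r'$ be the canonical rules on the atoms $p,q$ with

$$w_r(q)=w_{r'}(q)=c,\qquad w_r(p)=22,\qquad w_{r'}(p)=12.$$

By (4), $v_r$ violates $q\leftarrow p$ and $v_{r'}$ does not. By locality, they differ at $p$ or at $q$.

If only one value were positive at $p$, they would differ at $q$, for both choices of $c$. Two profiles at $q$ would then have two values each, giving $|V|\ge7$. So two values are positive at $p$, and each of the other four profiles has exactly one value. This holds for every $p$. Define $\lambda_p$ on those four values by matching profiles.

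*Step 3: telling the positive values apart.* In the notation of Step 2, we now have $v_r(q)=v_{r'}(q)=\lambda_q^{-1}(c)$. So when $q$ has this value, exactly one of the two positive values of $p$ makes $q\leftarrow p$ violated. Call it $t(p,q,c)$.

Let $p,q,q'$ be distinct and let $c,c'\in\{01,11\}$. Take a canonical rule $r$ with $w_r(p)=22$, $w_r(q)=c$ and $w_r(q')=c'$. Then $v_r$ violates both $q\leftarrow p$ and $q'\leftarrow p$, so

$$t(p,q,c)=v_r(p)=t(p,q',c').$$

Since $n\ge3$, it follows that $t(p,q,c)$ depends only on $p$. Let $\lambda_p$ send this value to $22$ and the other positive value to $12$. Write $\lambda v$ for the valuation $p\mapsto\lambda_p(v(p))$.

*Step 4: if $r$ is canonical and $H(r)^+\ne\emptyset$, then $\lambda v_r=w_r$.* At atoms $p$ with $w_r(p)\notin\{12,22\}$, this holds because the profiles match. For any other atom $p$, choose $q\in H(r)^+$; then $q\ne p$. By Step 3, $\lambda_p(v_r(p))=22$ exactly when $v_r$ violates $q\leftarrow p$. By (4), this happens exactly when $w_r(p)=22$.

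*Step 5: arbitrary valuations.* Let $v$ be a valuation, $s$ a rule and $z\notin\mathsf{at}(s)$. Both semantics are local, so we may assume that $v(z)=\lambda_z^{-1}(01)$. Then $\lambda v=w_r$ for a canonical rule $r$ with $z\in H(r)^+$. Step 4 gives $v=v_r$. By (4), $v$ violates $s$ if and only if $\lambda v$ does. ∎

**Proof of Proposition 12.** By assumption, tautological rules are never violated, and SE-equivalent rules are violated by the same valuations. We show that if $s$ entails $r$ and $v$ violates $r$, then $v$ violates $s$. The models of $\mathcal P$ are then determined by $\mathcal P^\uparrow$, and (1) finishes the proof.

We may assume that $r=(H\leftarrow B)$ is canonical. By Lemma 7, $w_r$ violates $s$, so one of two cases holds.

a) $\mathsf{lo}\,w_r(B(s))=2$ and $\mathsf{hi}\,w_r(H(s))\le1$. Definition 6 gives $B(s)\subseteq B$ and $H(s)\subseteq H\cup\overline B$. By Lemma 3 of [1], adding the complement of a body literal to the head preserves SE-equivalence. So $v$ violates $H\cup\overline B\leftarrow B$, and hence it violates $s$.

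b) $\mathsf{lo}\,w_r(B(s))\ge1$ and $\mathsf{hi}\,w_r(H(s))=0$. Put $B'=B\cup H^-$. Definition 6 gives $B(s)\subseteq B'$ and $H(s)\subseteq\overline{B'}$. Deleting the positive head of $r$ shows that $v$ violates $\overline{H^-}\leftarrow B$. By Lemma 4 of [1], this rule is SE-equivalent to $\leftarrow B'$, and hence to $\overline{B'}\leftarrow B'$. So $v$ violates $s$. ∎

**Proof of Theorem 13.** *Lower bound.* Let $\Lambda$ be the set of all $2n$ literals. Put $r=(\Lambda\leftarrow)$ and $r_L=(\Lambda\setminus\{L\}\leftarrow)$ for $L\in\Lambda$. The rule $r$ is canonical. By Proposition 2, it is not SE-equivalent to any $r_L$. So adding $r$ to the proper program $\{r_L\mid L\in\Lambda\}$ changes its SR-equivalence class. Hence some valuation $v$ violates $r$ and no $r_L$.

Suppose that distinct heads $X,Y\subseteq\Lambda$ have the same value under $v$, where $L\in X\setminus Y$. Then

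$$v(\Lambda)=v(X)\vee v(\Lambda\setminus\{L\})=v(Y)\vee v(\Lambda\setminus\{L\})=v(\Lambda\setminus\{L\}).$$

So $v$ violates $r_L$, a contradiction. Thus $|V|\ge4^n$.

*The values.* A *term* is an expression $a$, $\neg a$ or $\neg\neg a$ with $a\in\mathcal L$. SE-interpretations evaluate terms using the negation of Sect. 2. We identify $\neg\neg\neg a$ with $\neg a$, which always has the same value. For a set $X$ of terms, put $\neg X=\{\neg t\mid t\in X\}$ and $x[X]=\{x(t)\mid t\in X\}$.

Let $T$ contain one rule from each orbit of proper canonical rules under the permutations of $\mathcal L$. As before, $|T|\le(n+1)^5$. For $\tau\in T$, call a term *$\tau$-low* if its value is at most $1$ throughout $\mathsf{box}(w_\tau)$, and *$\tau$-high* if its value is at least $1$ throughout this box. A nonempty set of terms is *$\tau$-admissible* if all its members are $\tau$-low or all are $\tau$-high.

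Under every $x$, one of $\neg a$ and $\neg\neg a$ has value $0$ and the other has value $2$. So there are at most $2n$ low terms and at most $2n$ high terms, and at most $2\cdot4^n$ admissible sets. Put

$$V=\{\bot,\top,\infty\}\cup\{(\tau,X)\mid\tau\in T\text{ and }X\text{ is }\tau\text{-admissible}\}.$$

This set has the required size.

*The operations.* For nonempty $X$, let $[\tau,X]$ denote $(\tau,X)$ if $X$ is $\tau$-admissible, and $\infty$ otherwise. The operations $\vee$ and $\wedge$ are idempotent, have the identities $\bot$ and $\top$, and satisfy

$$(\tau,X)\vee(\tau,Y)=(\tau,X)\wedge(\tau,Y)=[\tau,X\cup Y].$$

In all other cases they return $\infty$. They are commutative. They are associative because nonempty subsets of admissible sets are admissible. Negation exchanges $\bot$ and $\top$, fixes $\infty$, and sends $(\tau,X)$ to $[\tau,\neg X]$.

Read $[\tau,\emptyset]$ as $\bot$ when it is the value of a head and as $\top$ when it is the value of a body. Put $\max\emptyset=0$ and $\min\emptyset=2$. Let $D$ consist of the pairs $([\tau,X],[\tau,Y])$ with $X\cup Y\ne\emptyset$ such that

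$$\text{for all }x:\quad x\text{ is a countermodel of }\tau\iff\min x[Y]>\max x[X].\tag{5}$$

By (2), condition (5) makes all terms in $X$ low and all terms in $Y$ high. So $\infty$ occurs in no pair in $D$.

*Claim.* A valuation $v$ violates a rule $s$ if and only if both of the following hold.

(i) No atom of $s$ has the value $\infty$, some atom of $s$ has a value of the form $(\tau,X)$, and all such atoms have the same $\tau$.

(ii) For every $x$, $x$ is a countermodel of $\tau$ exactly when the interval valuation $v^x$ violates $s$. Here $v^x$ is defined on $\mathsf{at}(s)$ by replacing $\bot$ with $00$, $\top$ with $22$, and $(\tau,X)$ with the interval from $\min x[X]$ to $\max x[X]$.

Suppose that (i) fails. Then one of $v(H(s))$ and $v(B(s))$ is $\infty$, or both lie in $\{\bot,\top\}$, or they carry different rules $\tau$. In each case $v$ does not violate $s$.

Now assume (i). If a head literal has the value $\top$, or a body literal has the value $\bot$, then neither $v$ nor any $v^x$ violates $s$. Since $\tau$ has a countermodel, (ii) fails as well.

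In the remaining case, for each atom $p$ of $s$ with value $(\tau,Z)$, attach $Z$ to the literal $p$ and $\neg Z$ to the literal ${\sim}p$. Let $X$ and $Y$ be the unions of the sets attached to the head literals and the body literals. Then

$$v(H(s))=[\tau,X],\qquad v(B(s))=[\tau,Y].$$

Since $\neg$ reverses the order, we also have

$$\mathsf{hi}\,v^x(H(s))=\max x[X],\qquad\mathsf{lo}\,v^x(B(s))=\min x[Y].$$

So both (ii) and the statement that $v$ violates $s$ are equivalent to (5). This proves the claim.

*Conclusion.* By the claim and Lemma 5, no tautological rule is violated. SE-equivalent non-tautological rules have the same atoms, and by Lemma 5 they are violated by the same interval valuations. By the claim, they are violated by the same valuations into $V$. So SR-equivalent programs have the same models.

Conversely, let $r$ be a proper canonical rule. Write $r=\pi(\tau)$ for some $\tau\in T$ and some permutation $\pi$. Every $a\in\mathsf{at}(\tau)$ is $\tau$-low or $\tau$-high, because $w_\tau(a)\ne02$. Put $v(\pi(a))=(\tau,\{a\})$ for these atoms $a$, and give all other atoms the value $\infty$.

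For this $v$, condition (i) says that $\emptyset\ne\mathsf{at}(s)\subseteq\mathsf{at}(r)$. On these atoms, $v^x$ is the SE-interpretation $x\circ\pi^{-1}$. So (ii) says that $s$ and $r$ have the same countermodels. Thus $v$ violates exactly the rules that are SE-equivalent to $r$. The models of a proper program therefore determine its SR-equivalence class. ∎

**Proof of Lemma 15.** The constraints $\leftarrow X$ are distinct canonical rules. Removing one of them from the program that contains them all changes its SR-equivalence class. So for each nonempty $X$, some valuation $v_X$ violates $\leftarrow X$ and no other of these constraints.

Put $N=h(k)+1$ and suppose that $n\ge R(N)$. Colour each nonempty set $X$ of at most $N$ atoms by the word that lists the values of $v_X$ on $X$ in order. For each size there are at most $k^N\le N^N$ colours. So there are an $N$-element set $Y$ and words $u_1,\dots,u_N$, with $|u_i|=i$, such that every $i$-element subset of $Y$ has colour $u_i$.

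Since $N>h(k)$, we have $u_i\sqsubseteq u_j$ for some $i<j$. Take $X\subseteq Y$ of size $j$. Let $X'\subsetneq X$ consist of the atoms at the positions of an occurrence of $u_i$ in $u_j$. Both $v_X$ and $v_{X'}$ spell $u_i$ on $X'$, so they agree there. By locality, $v_X$ violates $\leftarrow X'$, a contradiction. ∎

**Proof of Lemma 16.** Give each proper non-tautological rule $s$ a *representative* $s^*$. For SR-equivalence this is $\mathsf{can}(s)$, and for SU-equivalence it is $s$ itself. Two proper programs are equivalent exactly when their non-tautological rules have the same set of representatives. In both cases $\mathsf{at}(s^*)=\mathsf{at}(s)$.

The *role* of an atom of $r$ records which of $H(r)^+$, $H(r)^-$, $B(r)^+$ and $B(r)^-$ contain it. Canonical rules allow $t=5$ roles. By Proposition 2, non-tautological rules allow $t=7$. A representative $r$ is determined by $\mathsf{at}(r)$ and the word $\rho(r)$ that lists the roles of its atoms in order.

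A *code* over an alphabet $\Gamma$ is a length-preserving map $f$, from role words of lengths $1,\dots,n$ to words over $\Gamma$, such that $f(\rho)\sqsubseteq f(\rho')$ implies $\rho=\rho'$.

*From a code to a semantics.* Take the values $\Gamma\cup\{\infty\}$. Let $v$ violate $s$ if $s$ is proper and non-tautological and $v$ spells $f(\rho(s^*))$ on $\mathsf{at}(s)$. This semantics is local, and equivalent programs have the same models.

For a representative $r$, let $v$ spell $f(\rho(r))$ on $\mathsf{at}(r)$ and be $\infty$ elsewhere. If $v$ violates $s$, then $\mathsf{at}(s)\subseteq\mathsf{at}(r)$ and $f(\rho(s^*))\sqsubseteq f(\rho(r))$. So the role words are equal, hence so are the sets of atoms, and $s^*=r$. Thus $v$ violates exactly the rules with representative $r$, and the semantics captures the equivalence.

*Two codes.* Let $u_1,\dots,u_n$ be a bad sequence over $k$ letters with $|u_i|=i$. Then $u_i\sqsubseteq u_j$ only if $i=j$.

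The first code pairs $\rho$ with $u_{|\rho|}$, letter by letter. It uses $tk$ letters.

The second code uses three disjoint alphabets, of sizes $t$, $k$ and $2t^2$. A word of length $1$ is its own code. A word of length $m\ge2$ is coded by $u_{\lfloor m/2\rfloor}$ followed by $\lceil m/2\rceil$ letters of the third alphabet. Each of these letters records the parity of $m$ and the next two roles, with the last role repeated if $m$ is odd.

Suppose that $f(\rho)\sqsubseteq f(\rho')$, with lengths $m$ and $m'$. If $m=1$, disjointness of the alphabets gives $m'=1$. If $m\ge2$, the letters of the second alphabet give $\lfloor m/2\rfloor=\lfloor m'/2\rfloor$, and those of the third give equal parities. In both cases $m=m'$, so $f(\rho)=f(\rho')$ and $\rho=\rho'$.

The resulting semantics have $tk+1$ and $k+2t^2+t+1$ values. Taking $t=5$ and $t=7$ gives the stated bounds. ∎

**Proof of Lemma 17.** By induction, $A_d(t)\ge t+2$ for $t\ge1$. We show by induction on $d$ that, for every $t\ge1$, there is a bad sequence $S(d,t)$ over $d+1$ letters whose words have the consecutive lengths $t,t+1,\dots,A_d(t)-2$.

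For $d=0$, take a single word of length $t$. For the inductive step, let $a$ be a new letter and put $t_j=A_d^{\,j}(1)$. For $j=0,\dots,t-1$, form the $j$-th block by prefixing $a^{t-1-j}$ to every word of $S(d,t_j)$. Let $S(d+1,t)$ consist of these blocks in order.

The lengths in block $j$ run from $t-1-j+t_j$ to $t-3-j+t_{j+1}$. So the first block starts at length $t$, each later block starts one above the end of the previous one, and the last ends at $t_t-2=A_{d+1}(t)-2$. Each block is bad by the induction hypothesis. A word in an earlier block has more occurrences of $a$ than any word in a later block. Hence the whole sequence is bad.

Finally, take a bad sequence over $k$ letters with lengths $1,\dots,h(k)$. Follow it by $S(d,h(k)+1)$, written over $d+1$ new letters. The result is a bad sequence over $k+d+1$ letters with lengths $1,\dots,A_d(h(k)+1)-2$. ∎
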